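# Offline Preference-Based Reinforcement Learning with a Sampled Reference: When Demonstrations and Comparisons Multiply

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline preference-based reinforcement learning when the reference distribution in the algorithm of Zhan et al. (2023) is available only through $n$ demonstrations from an arbitrary policy. The learner also has $N$ comparisons and a reward class of log-cardinality $L$, but no policy class. We determine the minimax regret against the demonstrator up to constants.

If the compared trajectories are drawn independently and cover the demonstrator with density ratio $C$, the regret is $\sqrt{CL/N}\cdot\sqrt{L/n}$, the product of the rates of the two sources. We also give the rate for general distributions of the density ratio, with known or unknown transitions.

We then prove two limits on this product. Under the class-dependent concentrability coefficient of Zhan et al., the two sources together are no better than the better one alone. When both responses in a comparison share a prompt and come from an unknown policy, the gain from demonstrations is at best of order $n^{-1/4}$, and it vanishes for large action spaces. We find the rate when the two comparison designs are mixed: a fraction of order $1/C$ of cross-prompt comparisons is necessary and sufficient to restore the product.

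## 1 Introduction

In preference-based reinforcement learning (PbRL), an agent learns from comparisons between trajectories (Christiano et al., 2017). In the offline version these are collected in advance. They are rarely the only data available: language-model pipelines also collect demonstrations (Ouyang et al., 2022).

Zhan et al. (2023) analyze offline PbRL with general function approximation under partial coverage. Their algorithm, FREEHAND, maximizes the worst-case value of a policy relative to a *reference distribution*, over all rewards that fit the comparisons. Its regret is of order $\sqrt{CL/N}$ against any policy covered with concentrability $C$, and is zero against the reference itself. The second property requires the reference to be known exactly. With $n$ samples from it, the sample average that they suggest adds a term of order $n^{-1/2}$. This is also the order that demonstrations achieve without any comparisons (Syed and Schapire, 2007).

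We ask how far these guarantees can be improved when both sources are present. Write $x=L/N$ and $y=L/n$. Our contributions are as follows.

- We give an algorithm and a matching lower bound for every distribution of the density ratio (Theorems 1 and 2). For ratios bounded by $C$, the minimax regret is $\sqrt{Cxy}$.
- We show that no such gain is possible under the coefficient $C_r$ of Zhan et al. (Theorem 3).
- We attain the same rates with unknown transitions (Theorem 4). Their unknown-transition algorithm cannot do so, even with an exactly known reference (Proposition 1).
- We find the minimax rate when the comparisons are within a prompt, apart from a given number that are across prompts (Theorem 5).

The table lists the main cases, for $Cx\le1$ and $K$ actions. Its first three rows make successively weaker assumptions.

| Compared pairs | Coverage of the demonstrator | Minimax regret |
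|---|---|---|
| independent | density ratio $\le C$ | $\sqrt{Cxy}$ |
| independent | $1+\chi^2\le C$ | $\min\{\sqrt{Cx},\,(Cx)^{1/4}\sqrt y\}$ |
| independent | $C_r^2\le C$ | $\min\{\sqrt{Cx},\,\sqrt y\}$ |
| same prompt | density ratio $\le C$ | $\min\{\sqrt y,\ \sqrt x+\sqrt{Cx\min\{1,K\sqrt y\}}\}$ |

## 2 Related Work

**Demonstrations with preferences.** The closest result is due to Tiapkin et al. (2024), who first clone a near-optimal expert and then regularize toward the clone. In tabular and linear MDPs they obtain sample complexity $\widetilde O(\mathrm{poly}/(\epsilon^2n))$, which already has a product form. They need a policy class for the expert, comparisons drawn from the clone, and further interaction with the environment. Their lower bound concerns cloning alone. We need none of these conditions, and we are not aware of earlier matching bounds for the joint problem. Li et al. (2024) and Macuglia et al. (2025) study other ways of combining the two sources. Sun et al. (2024) advocate cross-prompt comparisons on the grounds of annotation quality; our separation has a different cause.

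**Offline RL and imitation.** Zhu et al. (2023), Jia et al. (2025) and Ren and Xie (2026) give guarantees for offline learning from trajectory-level feedback without demonstrations. Pessimism relative to a baseline appears in Cheng et al. (2022) and Bhardwaj et al. (2023); the latter query or clone the reference policy. For demonstrations alone, Foster et al. (2024) assume a policy class, whereas Syed and Schapire (2007) and Joshi et al. (2025) assume a reward class, as we do.

**Statistical tools.** Products of two errors are familiar from doubly robust estimation (Robins et al., 1994), with lower bounds by Balakrishnan et al. (2023). We use the standard median-of-means estimator (Lugosi and Mendelson, 2019) and the standard device of random instances whose contexts never repeat.

## 3 Preliminaries

**Markov decision processes.** We consider finite state and action spaces, a horizon $H$, and dynamics $P=(P_0,\dots,P_{H-1})$, where $P_0$ is the initial distribution. Policies may be randomized and history-dependent. A trajectory $\tau$ has probability $\pi(\tau)P(\tau)$, where $\pi(\tau)$ is the product of its action probabilities and $P(\tau)$ is the product of its initial and transition probabilities.

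Rewards map trajectories to $[0,1]$, and $J(\pi;r,P)$ is the expected reward. For the true pair $(r^\star,P^\star)$, we write $J(\pi)$ for the value and $d^\pi$ for the trajectory law.

**Offline data.** The dataset $\mathcal D$ holds $N$ i.i.d. triples $(\tau^0,\tau^1,o)$. Until Section 6, $\tau^0\sim\mu_0$ and $\tau^1\sim\mu_1$ are independent, as in Zhan et al. The label satisfies
$$\Pr(o=1\mid\tau^0,\tau^1)=\Phi\big(r^\star(\tau^1)-r^\star(\tau^0)\big)$$
for a known differentiable increasing link $\Phi$. Let $\kappa=1/\inf_{[-1,1]}\Phi'$, and note that $\kappa\ge2$.

An independent dataset $\mathcal E$ holds $n$ i.i.d. trajectories from $\nu=d^{\pi_{\rm ref}}$. The learner does not know $\mu_0$, $\mu_1$ or $\pi_{\rm ref}$. Its *regret* is $J(\pi_{\rm ref})-J(\hat\pi)$.

**Function approximation.** The learner has finite classes $\mathcal G_r\ni r^\star$ and $\mathcal G_P\ni P^\star$, with $|\mathcal G_P|=1$ when transitions are known. Put $|\mathcal G|=|\mathcal G_r||\mathcal G_P|$. In upper bounds,
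$$L=\log(10|\mathcal G|^2/\delta),\qquad x=L/N,\qquad y=L/n,$$
and we assume $n\ge9L$. The letter $c$ denotes universal constants.

The *likelihood set* of a class consists of its members whose log-likelihood is within $L$ of the maximum. The estimator $\mathrm{MoM}(Z)$ splits a sample into $\lceil8L\rceil$ equal blocks, discarding leftovers, and returns a median of the block averages of $Z$.

**Concentrability.** Let $w(\tau)=\nu(\tau)/\mu_0(\tau)$, viewed as a random variable under $\nu$, and let $C_{\rm tr}=\max w$. With $e=r^\star-r$ and $0/0=0$, the coefficient of Zhan et al. is
$$C_r(\pi,\mu)=\max_{r\in\mathcal G_r}\frac{\mathbb E_{d^\pi}e-\mathbb E_\mu e}{\sqrt{\mathbb E_{\mu_0\otimes\mu_1}(e(\tau^0)-e(\tau^1))^2}}.$$
We have $C_r(\pi_{\rm ref},\nu)=0$. By Cauchy–Schwarz,
$$C_r(\pi_{\rm ref},\mu_1)^2\le\mathbb E_\nu w=1+\chi^2(\nu\|\mu_0)\le C_{\rm tr}.$$

**Minimax regret.** Fix the sigmoid link. For a coverage condition $\Theta$, let $\mathfrak R(\Theta)$ be the minimax expected regret over instances satisfying $\Theta$, for the worst spaces and classes with $|\mathcal G|\le m$. Learners may randomize and may know $\Theta$. In minimax statements we take $L=\log m$ and assume
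$$m\ge10^7(n+N)^2,\qquad n\ge36\log m.\tag{1}$$

Our high-probability upper bounds transfer to $\mathfrak R$ by taking $\delta=1/m$. This changes $L$ by a factor of at most four, and the failure event contributes $1/m$, which is below every rate we state.

## 4 Trajectory-Based Comparison with Known Transition

### 4.1 Algorithm

> **Algorithm 1.**
> 1. Let $\mathcal R$ be the likelihood set of $\mathcal G_r$ on $\mathcal D$, and pick $\hat r\in\mathcal R$.
> 2. For $r\in\mathcal R$, set $B_r=\mathrm{MoM}_{\mathcal E}(r-\hat r)$.
> 3. Return $\hat\pi\in\arg\max_\pi\min_{r\in\mathcal R}\{J(\pi;r,P^\star)-B_r\}$.

This is FREEHAND with $B_r$ in place of $\mathbb E_\nu r$. A constant added to all baselines does not affect the last step, so only their differences need to be estimated. The comparisons make those differences nearly constant functions, whose means are easy to estimate.

### 4.2 Analysis

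The following quantity measures the interaction between the two sources.

**Definition 1.** For a random variable $W\in(0,\infty]$, let
$$\Psi_W(x,y)=\sup\big\{\mathbb E[fg]:\ \mathbb E[f^2/W]\le x,\ \ \mathbb E[g^2]\le y\big\},$$
where $f$ and $g$ range over $[0,1]$-valued random variables jointly distributed with $W$.

Here $f$ represents a reward difference that the comparisons cannot detect. Likewise, $g$ represents a bias in the demonstrator's choices that the demonstrations cannot detect.

**Theorem 1.** With probability at least $1-\delta$, Algorithm 1 satisfies, for every policy $\pi_{\rm tar}$,
$$J(\pi_{\rm tar})-J(\hat\pi)\le\kappa\,C_r(\pi_{\rm tar},\nu)\sqrt{3x}+c\kappa\,\Psi_w(x,y).$$

The first term is the guarantee of FREEHAND with a known reference, and it vanishes for $\pi_{\rm tar}=\pi_{\rm ref}$. The second is the cost of having only samples. The algorithm needs no knowledge of $w$.

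### 4.3 Lower Bounds

The second term cannot be improved. Write $w\preceq W$ for stochastic domination.

**Theorem 2.** For every $W$ with finite support in $[2,\infty]$,
$$\mathfrak R(w\preceq W)\asymp\Psi_W(x,y),$$
with universal constants. The lower bound holds with $H=1$, three actions and known $\mu_0=\mu_1$.

**Corollary 1.** Let $C\ge4$ and $Cx\le1$. Then $\mathfrak R(C_{\rm tr}\le C)\asymp\sqrt{Cxy}$. For $1\le p<\infty$,
$$\mathfrak R\big(\mathbb E_\nu w^p\le C^p\big)\asymp\sqrt{Cxy}\cdot\max\big\{y,\,(Cx)^{p/(p+1)}\big\}^{-1/(2p)}.$$

Thus, under a bounded ratio, regret $\epsilon$ requires $nN$ of order $CL^2/\epsilon^2$, and this suffices.

Zhan et al. bound the regret of FREEHAND by order $\sqrt{Cx}$ under the weaker condition $C_r^2\le C$. One might expect demonstrations to improve that bound by the same factor $\sqrt y$. They do not.

**Theorem 3.** For every $C\ge1$,
$$\mathfrak R\big(C_r(\pi_{\rm ref},\mu_1)^2\le C\big)\asymp\min\{\sqrt{Cx},\sqrt y\}.$$

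The coefficient $C_r$ controls the mean of a reward error under $\nu$, but not its fluctuations. Those fluctuations determine how informative a demonstration is.

## 5 Trajectory-Based Comparison with Unknown Transition

Suppose now that $\mu_0=d^{\pi_0}$ for an unknown policy $\pi_0$. The reference value depends on the candidate dynamics, and we cannot simulate $\pi_{\rm ref}$ under a candidate. However, the likelihood ratio between two dynamics does not involve the policy, so we can reweight the demonstrations.

> **Algorithm 2.**
> 1. Form $\mathcal R$ and $\hat r$ as in Algorithm 1. For each $r$, let $\tilde r=1+r-\frac1N\sum_ir(\tau^{i,0})$.
> 2. Let $\mathcal P$ be the intersection of the likelihood sets of $\mathcal G_P$ on $(\tau^{i,0})_{i\le N}$ and on $\mathcal E$. Pick $\hat P\in\mathcal P$.
> 3. For $M=(r,P)\in\mathcal R\times\mathcal P$, set $B_M=\mathrm{MoM}_{\mathcal E}(\phi_M)$, where
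> $$\phi_M(\tau)=\tilde r(\tau)\min\{P(\tau)/\hat P(\tau),2\}-\tilde{\hat r}(\tau).$$
> 4. Return $\hat\pi\in\arg\max_\pi\min_M\{J(\pi;\tilde r,P)-B_M\}$.

The minimum in line 3 is read as 2 when $\hat P(\tau)=0$. If a confidence set is empty, the output is arbitrary.

**Theorem 4.** With probability at least $1-\delta$, Algorithm 2 satisfies, for every $\pi_{\rm tar}$,
$$J(\pi_{\rm tar})-J(\hat\pi)\le c\kappa\Big(x\sum_\tau\frac{(d^{\pi_{\rm tar}}(\tau)-\nu(\tau))^2}{\mu_0(\tau)}\Big)^{1/2}+c\kappa\,\Psi_w(x,y).$$

Hence Theorem 2 and Corollary 1 remain valid with unknown transitions. The horizon enters only through the class sizes and the coverage.

The algorithm FREEHAND-transition of Zhan et al. uses the reference only through its mean rewards. This loses the entire factor $\sqrt y$.

**Proposition 1.** Let $C\ge2$ and assume (1). There is a problem with $H=2$, a known reward, $|\mathcal G_P|=m$ and $C_{\rm tr}\le C$ on which every learner given only $\mathcal D$ and the exact values $(\mathbb E_\nu r)_{r\in\mathcal G_r}$ has worst-case expected regret at least $\frac1{12}\min\{1,\sqrt{Cx}\}$.

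## 6 Action-Based Comparison

We now compare two actions in the same state. We take $H=1$, with a known prompt distribution $\rho$ and $K$ actions, which may stand for whole responses.

**Setting.** An unknown policy $\pi_0$ satisfies $\pi_{\rm ref}\le C\pi_0$, and $\mu_0$ is the law of $s\sim\rho$, $a\sim\pi_0(\cdot\mid s)$. The learner receives three independent datasets:

- $N$ *same-prompt* comparisons, each between two independent actions from $\pi_0(\cdot\mid s)$ at one $s\sim\rho$;
- $N'\le N$ *cross-prompt* comparisons, each between two independent draws from $\mu_0$;
- $n$ demonstrations.

Put $z=\min\{1,L/N'\}$, with $z=1$ when $N'=0$. Unlike the action-based analysis of Zhan et al., we do not require the comparisons to cover every action.

### 6.1 Algorithm

Same-prompt comparisons leave a prompt-dependent shift in the reward undetermined. Since $\pi_0$ is unknown, we cannot subtract this shift. We instead separate the small gaps of a function from its large gaps.

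Given $f(s,a)$ and $t\ge0$, sort the values of $f(s,\cdot)$ as $v_1\le\dots\le v_K$ and define
$$f^t(s,a)=\sum_{l<i}\min\{v_{l+1}-v_l,\,t\}\qquad\text{when }f(s,a)=v_i.$$
The function $f^t$ has range at most $Kt$, so the demonstrations estimate its mean accurately. The remainder $f-f^t$ changes only across large gaps. The behavior policy rarely straddles such gaps, so the remainder has nearly the same mean under $\nu$ and $\mu_0$.

> **Algorithm 3.** Let $\mathcal R$ be the intersection of the likelihood sets of the two comparison datasets, and pick $\hat r\in\mathcal R$. With $f=r-\hat r$, plan as in Algorithm 1 using one of
> $$B_r^{\rm I}=\mathrm{MoM}_{\mathcal E}(f),\qquad B_r^{\rm II}=\mathrm{MoM}_{\mathcal E}(f^t)+\mathrm{MoM}_{\mathcal D}(f-f^t).$$
> Here $\mathrm{MoM}_{\mathcal D}$ uses the prompt and first action of each same-prompt comparison. The choice of baseline and of $t$, given in Appendix D, does not depend on the data.

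### 6.2 Analysis

**Theorem 5.** Let $C\ge2$, $K\ge3$ and $N\ge36C\log m$. In this setting,
$$\mathfrak R\asymp\sqrt{Cxy}+\min\Big\{\sqrt{zy},\ \ \sqrt{zx}+\sqrt{Cx\min\{1,K\sqrt y\}}\Big\}.$$

For $N'=0$ this is the last row of the table. Demonstrations then reduce the effective concentrability from $C$ to $1+C\min\{1,K\sqrt{L/n}\}$, which accounts for the exponent $1/4$. If $K\ge\sqrt{n/L}$, the rate is that of the better source alone.

The theorem also determines how many cross-prompt comparisons restore the product. If $N'\ge N/C$, then $z\le Cx$ and the rate is $\sqrt{Cxy}$. Conversely,
$$\frac{\mathfrak R}{\sqrt{Cxy}}\gtrsim\min\Big\{\sqrt{\frac N{CN'}},\ \sqrt{\frac N{CL}},\ \Big(\frac nL\Big)^{1/4}\Big\}.$$
Once each source is informative on its own, the product therefore requires $N'\gtrsim N/C$.

**Remark 1.** If $\pi_0$ is known, we can subtract $\mathbb E_{a\sim\pi_0}r(s,a)$ from each reward without changing the regret. The function $\bar f$ in Appendix D.1 then vanishes, and $B^{\rm I}$ attains $\sqrt{Cxy}$ with $N'=0$.

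## 7 Conclusions

We determined how much a sampled reference can improve offline PbRL. The rates of demonstrations and comparisons multiply under density-ratio coverage with enough cross-prompt comparisons. Weakening either condition can remove the gain entirely.

Our lower bounds are worst-case over classes satisfying (1) and allow suboptimal demonstrators, so special classes or exactly optimal demonstrators may admit faster rates. We have not addressed computational efficiency or the sharp dependence on $\kappa$.

## A Proof of Theorem 1

**Step 1: Likelihood sets.** We begin with a standard fact. Write $D^2(p,q)=\sum(\sqrt p-\sqrt q)^2$.

**Lemma 1.** Suppose $k$ i.i.d. samples come from a member $p^\star$ of a finite class $\mathcal F$. With probability at least $1-2|\mathcal F|e^{-L}$, the likelihood set contains $p^\star$, and each member $p$ of it satisfies $D^2(p,p^\star)\le3L/k$.

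*Proof.* Let $\Lambda_p$ be the log-likelihood ratio of $p$ to $p^\star$. Then $\mathbb Ee^{\Lambda_p}\le1$ and $\mathbb Ee^{\Lambda_p/2}\le e^{-kD^2(p,p^\star)/2}$. By Markov's inequality and a union bound, every $p$ satisfies
$$\Lambda_p\le L\qquad\text{and}\qquad\Lambda_p\le2L-kD^2(p,p^\star)$$
with the stated probability. The first inequality puts $p^\star$ in the set. Members of the set have $\Lambda_p\ge-L$, so the second gives the distance bound. ∎

For Bernoulli laws, $D^2$ is at least the squared difference of the means. Hence, for $r\in\mathcal R$ and $e=r^\star-r$,
$$\mathbb E\big(e(\tau^0)-e(\tau^1)\big)^2\le3\kappa^2x.\tag{2}$$
When the two trajectories are independent, this implies $\mathrm{Var}_{\mu_0}(e)\le3\kappa^2x$.

**Step 2: Baseline estimation.**

**Lemma 2.** Let $Z$ be a fixed function and $n\ge9L$. With probability at least $1-e^{-L}$,
$$|\mathrm{MoM}_{\mathcal E}(Z)-\mathbb E_\nu Z|\le36\,S,\qquad S:=\sup\{\mathbb E_\nu[|Z|g]:0\le g\le1,\ \mathbb E_\nu g^2\le y\}.$$

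*Proof.* The block size $b$ satisfies $1/b\le18y$. Let $\bar Z$ be one block average. We claim that some $g\in[0,1]$ with $\mathbb Eg^2\le1/b$ satisfies $\mathbb E|\bar Z-\mathbb EZ|\le2\mathbb E[|Z|g]$.

If $\Pr(Z\ne0)\le1/b$, take $g=\mathbf 1\{Z\neq0\}$. Otherwise choose $t>0$ so that $g=\min\{1,|Z|/t\}$ has $\mathbb Eg^2=1/b$. Split $Z$ into its clipping to $[-t,t]$, which has magnitude $tg$, and a remainder. Then
$$\mathbb E|\bar Z-\mathbb EZ|\le t/b+2\mathbb E(|Z|-t)_+,\qquad\mathbb E[|Z|g]=t/b+\mathbb E(|Z|-t)_+,$$
which proves the claim.

Since $g/\sqrt{18}$ is feasible for $S$, we get $\mathbb E|\bar Z-\mathbb EZ|\le9S$. Each block is therefore within $36S$ with probability at least $3/4$. By Hoeffding's inequality, half of the blocks fail with probability at most $e^{-L}$. ∎

The estimator commutes with adding constants, so Lemma 2 also bounds its error by $36\sqrt{y\,\mathrm{Var}_\nu Z}$.

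We will use one more inequality. Suppose $0\le F\le A$ and $\mathbb E_{\mu_0}F^2\le A^2x$, and suppose $0\le G\le A'$ and $\mathbb E_\nu G^2\le A'^2y$. Since $\mathbb E_\nu[F^2/w]\le\mathbb E_{\mu_0}F^2$, Definition 1 gives
$$\mathbb E_\nu[FG]\le AA'\,\Psi_w(x,y).\tag{3}$$

For $r\in\mathcal R$, the function $Z=r-\hat r-\mathbb E_{\mu_0}(r-\hat r)$ satisfies $|Z|\le2$ and $\mathbb E_{\mu_0}Z^2\le12\kappa^2x$. Condition on $\mathcal D$, and apply Lemma 2 and (3) with a union bound. This gives, for all $r\in\mathcal R$,
$$|B_r-\mathbb E_\nu(r-\hat r)|\le c\kappa\Psi_w(x,y).\tag{4}$$

**Step 3: Robust planning.** Suppose $\hat\pi$ maximizes $\min_M\{J_M(\pi)-B_M\}$ over a set of models containing the truth $M^\star$. For every $\pi$,
$$J_{M^\star}(\hat\pi)-B_{M^\star}\ge\min_M\{J_M(\hat\pi)-B_M\}\ge\min_M\{J_M(\pi)-B_M\}.$$
Rearranging,
$$J_{M^\star}(\pi)-J_{M^\star}(\hat\pi)\le\max_M\{J_{M^\star}(\pi)-J_M(\pi)+B_M-B_{M^\star}\}.\tag{5}$$

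By (4), the right side is at most $\max_{r\in\mathcal R}\{\mathbb E_{d^\pi}e-\mathbb E_\nu e\}+c\kappa\Psi_w(x,y)$. The definition of $C_r$ and (2) finish the proof. The total failure probability is at most $3|\mathcal G_r|e^{-L}\le\delta$. ∎

## B Proofs of Lower Bounds

### B.1 A common construction

The state is $s=(\omega,\xi)$, where $\omega$ has a known finite distribution and $\xi$ is independent and uniform on $\{\pm1\}^m$. The candidate rewards are
$$r_j(s,a)=\tfrac12+\xi_j\,u(\omega,a),\qquad j\in[m],\quad|u|\le\tfrac12.$$
Put $U=\mathbb E\max_a|u(\omega,a)|$. For each $j$ we specify a behavior policy and a demonstrator, possibly at random.

**Lemma 3.** Assume (1) and the following two conditions.

1. For each $j$, the law of the data, averaged over any randomness in the instance, is within total variation $m^{-1/4}/2$ of a law $Q_j$. These laws satisfy $\log(1+\chi^2(Q_j\|Q_0))\le L/2$ for a common $Q_0$.
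2. For each $j$, the demonstrator has average value at least $\frac12+\gamma$, where $\gamma\ge U\min\{\sqrt x,\sqrt y\}/50$.

Then every learner has expected regret at least $\gamma/2$ on some instance.

*Proof.* For a policy $\pi$, put $h(\xi)=\mathbb E_\omega\sum_a\pi(a\mid\omega,\xi)u(\omega,a)$. Its value under $r_j$ is $\frac12+v_j(\pi)$, where $v_j(\pi)=\mathbb E[\xi_jh(\xi)]$. Since $|h|\le U$, Bessel's inequality gives $\sum_jv_j(\pi)^2\le U^2$.

Applying Cauchy–Schwarz twice,
$$\frac1m\sum_j\mathbb E_{Q_j}v_j(\hat\pi)\le\frac1m\sum_j\sqrt{\sqrt m\ \mathbb E_{Q_0}v_j(\hat\pi)^2}\le Um^{-1/4}.$$
Passing to the actual data law adds at most $Um^{-1/4}$. Condition (1) gives $L\ge16$ and $m^{-1/4}\le\min\{\sqrt x,\sqrt y\}/200$. The learner's average value is therefore at most $\frac12+\gamma/2$. ∎

Unless stated otherwise, labels are fair coins under $Q_0$. We use three facts to check the first condition:

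- $\log(1+\chi^2)$ is additive over independent samples and is at most $\chi^2$.
- A label with reward difference $d$ has divergence $\tanh^2(d/2)\le d^2/4$ from a fair coin.
- A sign with mean $g$ has divergence $g^2$ from a fair sign.

### B.2 Proof of Theorem 2

For the upper bound, couple $w\le W$. Any pair feasible for $\Psi_w$ is then feasible for $\Psi_W$, and Theorem 1 applies.

For the lower bound, replace $f$ and $g$ in Definition 1 by $\sqrt{\mathbb E[f^2\mid W]}$ and $\sqrt{\mathbb E[g^2\mid W]}$. This preserves the constraints and cannot decrease the objective. By compactness, some functions $f(W)$ and $g(W)$ attain $\Psi_W$.

Let $\omega\sim W$, take actions $\{-1,0,1\}$, and set $u(\omega,a)=f(\omega)a/2$. The behavior policy, used for both trajectories, plays each of $\pm1$ with probability $1/\omega$ and otherwise plays $0$. The demonstrator plays a sign with mean $g(\omega)\xi_j/2$. Then $w\le\omega$, so $w\preceq W$.

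A comparison has $\mathbb Ed^2=2\mathbb E_{\mu_0}u^2=\mathbb E[f^2/W]\le x$, so its divergence is at most $x/4$. A demonstration has divergence $\mathbb Eg^2/4\le y/4$ from a fair sign. The total is at most $L/2$.

Here $\gamma=\Psi_W/4$ and $U=\mathbb Ef/2$. The constant function $\sqrt y$ is a feasible choice of $g$, so $\Psi_W\ge\sqrt y\,\mathbb Ef$ and $\gamma\ge U\sqrt y/2$. Lemma 3 gives regret at least $\Psi_W/8$. ∎

### B.3 Proof of Corollary 1

For $W\equiv C$, Cauchy–Schwarz and constant $f,g$ give $\Psi_W=\sqrt{Cxy}$.

Now suppose $\mathbb EW^p\le C^p$. Since $f^2\le(f^2/W)^{p/(p+1)}W^{p/(p+1)}$, Hölder's inequality gives $\mathbb Ef^2\le(Cx)^{p/(p+1)}$. It also gives $\mathbb E[Wg^2]\le Cy^{1-1/p}$. Therefore
$$\mathbb E[fg]\le\min\Big\{\sqrt{y\,\mathbb Ef^2},\ \sqrt{x\,\mathbb E[Wg^2]}\Big\}\le\sqrt{Cxy}\;t^{-1/(2p)},$$
where $t=\max\{y,(Cx)^{p/(p+1)}\}\le1$. Theorem 1 yields the upper bound.

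Conversely, let $W=\frac C2t^{-1/p}$ on an event of probability $t$, and let $W=2$ elsewhere. Then $\mathbb EW^p\le C^p$. On that event put
$$f=\sqrt{Cx/2}\;t^{-(p+1)/(2p)},\qquad g=\sqrt{y/t},$$
and set both to zero elsewhere. This pair is feasible and has $\mathbb E[fg]=\sqrt{Cxy/2}\;t^{-1/(2p)}$. Theorem 2 yields the lower bound. ∎

### B.4 Proof of Theorem 3

Theorem 1 gives the upper bound $c\sqrt y$, because $\Psi_w\le\sqrt y$. Alternatively, let $B_r$ be the average of $r$ over $(\tau^{i,1})_{i\le N}$. Then (2), (5) and Hoeffding's inequality give $c\sqrt{Cx}$.

For the lower bound, put $g=\frac12\min\{\sqrt y,\sqrt{Cx}\}$ and $\eta=g/(2\sqrt C)$. Take a trivial $\omega$, actions $\{\pm1,\pm\eta\}$ and $u(a)=a/2$. The behavior policy is uniform on $\pm\eta$. The demonstrator plays $\pm1$ with mean $g\xi_j$.

For $r^\star=r_j$ and any other candidate, the numerator of $C_r(\pi_{\rm ref},\mu_1)$ is $g/2$ and the denominator is $\eta$. Thus $C_r^2=C$. A comparison has divergence at most $\eta^2/8\le x/4$, and a demonstration has divergence $g^2\le y/4$. Lemma 3 applies with $U=1/2$ and $\gamma=g/2$. ∎

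### B.5 Proof of Proposition 1

Let $\gamma=\frac16\min\{1,\sqrt{Cx}\}$. The first state is $\xi$, and the first action is $a\in\{-1,0,1\}$. Under model $j$, the second state is Bernoulli with mean $\frac12+\gamma\xi_ja$, and the reward equals that state. There is only one action at the second step. Policy values are then those of Appendix B.1 with $u(a)=\gamma a$.

The behavior policy plays each of $\pm1$ with probability $1/C$. The demonstrator plays $\xi_j$, so $C_{\rm tr}=C$. For every $j$ we have $\mathbb E_\nu r=\frac12+\gamma$, so this number carries no information.

Under $Q_0$, let the second state be fair and let labels follow the known reward. Each of the $2N$ trajectories has divergence $8\gamma^2/C$, and the labels add nothing. The total is at most $L/2$. Lemma 3 applies with $U=\gamma$. ∎

## C Proof of Theorem 4

**Step 1: Confidence sets.** We work on trajectories with $P^\star(\tau)>0$. Put $\lambda_P=P/P^\star$ and $u_P=\min\{1,|\lambda_P-1|\}$. Then $u_P^2\le6(\sqrt{\lambda_P}-1)^2$. Policies cancel from likelihood ratios, so Lemma 1 applies to both transition samples.

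With probability at least $1-\delta$, the truth lies in $\mathcal R\times\mathcal P$, and every $(r,P)$ in this set satisfies
$$\mathbb E_{\mu_0}(\tilde r-\tilde r^\star)^2\le4\kappa^2x,\qquad\mathbb E_{\mu_0}u_P^2\le18x,\qquad\mathbb E_\nu u_P^2\le18y.$$
The first bound combines (2) with Hoeffding's inequality for the empirical centering, which contributes $2x$.

We include in this event the conclusion of Lemma 2 for every $\phi_M$ and every possible $\hat P\in\mathcal G_P$, conditionally on $\mathcal D$. The failure probabilities sum to at most $9|\mathcal G|^2e^{-L}\le\delta$.

**Step 2: Pointwise bounds.** Fix $M=(r,P)\in\mathcal R\times\mathcal P$ and define
$$G=u_P+u_{\hat P},\qquad F=G+|\tilde r-\tilde r^\star|+|\tilde{\hat r}-\tilde r^\star|,\qquad e_M=\tilde r\min\{\lambda_P,2\}-\tilde r^\star.$$
By Step 1, $F$ and $G$ satisfy the hypotheses of (3) with $A=9\kappa$ and $A'=9$. Since $0\le\tilde r\le2$, we have $|e_M|\le2F$. We claim that
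$$|\phi_M|,\ |\phi_{M^\star}|\le12F,\qquad|\phi_M-\phi_{M^\star}-e_M|\le72FG.\tag{6}$$

If $G\ge1/3$, then $F\ge1/3$. The three left sides are at most $4$, $4$ and $8$, so (6) holds.

If $G<1/3$, then $\lambda_P,\lambda_{\hat P}\in(2/3,4/3)$ and no clipping occurs. In this case
$$\phi_M=\frac{\tilde r\lambda_P-\tilde{\hat r}\lambda_{\hat P}}{\lambda_{\hat P}}$$
has magnitude at most $3F$, and the same holds for $\phi_{M^\star}$. Moreover,
$$\phi_M-\phi_{M^\star}-e_M=e_M\,(1/\lambda_{\hat P}-1),$$
which has magnitude at most $3FG$. This proves (6).

**Step 3: Robust planning.** Lemma 2, (3) and (6) give
$$B_M-B_{M^\star}\le\mathbb E_\nu e_M+c\kappa\Psi_w(x,y).$$
Since $\tilde r\ge0$, discarding probability mass can only lower a value. Hence, for every $\pi$,
$$J(\pi;\tilde r^\star,P^\star)-J(\pi;\tilde r,P)\le-\mathbb E_{d^\pi}e_M.$$

Replacing $r^\star$ by $\tilde r^\star$ does not change value differences, so (5) yields
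$$J(\pi)-J(\hat\pi)\le\max_M\sum_\tau\big(\nu(\tau)-d^\pi(\tau)\big)e_M(\tau)+c\kappa\Psi_w(x,y).$$
Cauchy–Schwarz with $\mathbb E_{\mu_0}e_M^2\le(18\kappa)^2x$ completes the proof. ∎

## D Proof of Theorem 5

### D.1 Upper bound

Apply Lemma 1 to both comparison datasets. With high probability, $r^\star\in\mathcal R$, and each $f=r-\hat r$ with $r\in\mathcal R$ satisfies
$$\mathbb E_\rho\mathrm{Var}_{\pi_0}(f\mid s)\le6\kappa^2x,\qquad\mathrm{Var}_{\mu_0}(f)\le6\kappa^2z.\tag{7}$$
The second bound is trivial when $z=1$.

Apply the variance form of Lemma 2 to both samples, with a union bound over all pairs of rewards. This allows $\hat r$ to depend on the data, and the total failure probability is at most $\delta$. By (5), the regret is at most $2\max_r|B_r-\mathbb E_\nu f|$.

**The first baseline.** Put $\bar f(s)=\mathbb E_{a\sim\pi_0}f(s,a)$. By coverage and (7),
$$\sqrt{\mathrm{Var}_\nu f}\le\|f-\bar f\|_{L^2(\nu)}+\sqrt{\mathrm{Var}_\rho\bar f}\le c\kappa(\sqrt{Cx}+\sqrt z).$$
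The error of $B^{\rm I}$ is therefore at most $c\kappa(\sqrt{Cxy}+\sqrt{zy})$. We use this baseline whenever $\sqrt{zy}$ attains the minimum in the theorem, which includes the case $x>y$.

**The second baseline.** Otherwise $x\le y$. Since $0\le f^t\le Kt$, the two sampling errors in $B^{\rm II}$ sum to at most
$$cKt\sqrt y+c(\kappa\sqrt z+Kt)\sqrt x\le cKt\sqrt y+c\kappa\sqrt{zx}.$$

For the bias, let $d=f(s,a)-f(s,a')$. The values of $f-f^t$ at $a$ and $a'$ differ by the sum of $(v_{l+1}-v_l-t)_+$ over the gaps between them. This sum is at most $(|d|-t)_+$, which is at most both $|d|$ and $d^2/(4t)$.

Draw $s\sim\rho$, and then draw $a\sim\pi_{\rm ref}$ and $a'\sim\pi_0$ independently. Coverage and (7) give $\mathbb Ed^2\le12C\kappa^2x$. Hence
$$\big|(\mathbb E_\nu-\mathbb E_{\mu_0})(f-f^t)\big|\le\min\big\{\kappa\sqrt{12Cx},\ 3C\kappa^2x/t\big\}.$$

Take $t=0$ if $K\sqrt y\ge1$, and $t=\kappa\sqrt{Cx/(K\sqrt y)}$ otherwise. The total error is at most $c\kappa\big(\sqrt{zx}+\sqrt{Cx\min\{1,K\sqrt y\}}\big)$.

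### D.2 Lower bound

We use three families from Appendix B.1. Unused actions have $u=0$ and are never played in the data.

**Case 1: The product term.** Use Appendix B.2 with $W\equiv C$, $f=\sqrt{Cx/2}$ and $g=\sqrt y$. Actions have conditional mean zero under the behavior policy, so both kinds of comparison have divergence at most $x/8$. There are at most $2N$ comparisons. Lemma 3 gives $\mathfrak R\gtrsim\sqrt{Cxy}$.

In the next two cases, the instance contains a hidden action $\beta(s)$, drawn independently for every state. Let $Q_j$ be the data law when $\beta$ is redrawn each time a prompt is sampled. The actual averaged law can be coupled to agree with $Q_j$ unless a state repeats. We take $\omega$ uniform on a set so large that a repeat has probability at most $m^{-1/4}/2$.

**Case 2: A hidden deterministic policy.** Put $g=\frac14\min\{\sqrt x,\sqrt y\}$, and let $u(a)=\sqrt z\,a/2$ for $a=\pm1$. Draw $\beta(s)$ as a sign with mean $g\xi_j$. Both policies play $\beta(s)$, so coverage holds. Under $Q_0$, the hidden signs are fair.

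Each of the at most $n+3N$ sampled prompts contributes at most $g^2$ to $\log(1+\chi^2)$. Same-prompt labels contribute nothing. Each cross-prompt label has $|d|\le\sqrt z$ and contributes at most $z/4$. The total is at most $L/4+L/4$.

Here $U=\sqrt z/2$ and $\gamma=gU$. Lemma 3 gives
$$\mathfrak R\gtrsim\min\{\sqrt{zy},\sqrt{zx}\}.$$

**Case 3: A small move from a hidden position.** Put
$$q=\min\{K,\lceil3/\sqrt y\rceil\},\qquad\theta=\min\{1,K\sqrt y/3\},\qquad\Delta=\min\Big\{\frac{\sqrt z}q,\ \sqrt{\frac{Cx}{2\theta}}\Big\}.$$
These choices satisfy $q\ge3$ and $\sqrt y/4\le\theta/q\le\sqrt y/3$.

Arrange the actions $1,\dots,q$ on a path, and set $u(a)=\Delta\,(a-\frac{q+1}2)$. Give the edge $\{i,i+1\}$ the weight $h_i=i(q-i)/q^2\le1/4$, so that $h_0=h_q=0$. Draw $\beta(s)$ uniformly from $[q]$. The two policies are as follows.

- The demonstrator plays $\beta+\xi_j$ with probability $\theta$ times the weight of the edge $\{\beta,\beta+\xi_j\}$. Otherwise it plays $\beta$.
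- The behavior policy plays each existing neighbor of $\beta$ with probability $\theta/(4C)$. Otherwise it plays $\beta$.

The density ratio is at most $C$ at the neighbors, and at most $1/(1-\theta/(2C))\le C$ at $\beta$. The behavior policy does not depend on $j$, and we keep it under $Q_0$. Demonstrated actions are uniform on $[q]$ under $Q_0$.

Under $Q_j$, a demonstrated action equals $a$ with probability
$$\frac1q\big[1+\theta\xi_j(h_{a-1}-h_a)\big],\qquad\text{where }|h_{a-1}-h_a|=\frac{|2a-q-1|}{q^2}\le\frac1q.$$
Its divergence is thus at most $\theta^2/q^2\le y/9$.

A same-prompt comparison has $\mathbb Ed^2=2\Delta^2\,\mathbb E\,\mathrm{Var}(a\mid\beta)\le\Delta^2\theta/C$, so its divergence is at most $x/8$. A cross-prompt comparison has $|d|\le\Delta q\le\sqrt z$, so its divergence is at most $z/4$. The total is at most $L(\frac19+\frac18+\frac14)\le L/2$.

Each move of the demonstrator raises the reward by $\Delta$. Its average advantage over $\frac12$ is therefore
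$$\gamma=\frac{\theta\Delta}q\sum_{i=1}^{q-1}h_i=\theta\Delta\,\frac{q^2-1}{6q^2}\ge\frac{\theta\Delta}8.$$
Since $U\le\Delta q/2$, we have $\gamma\ge U\sqrt y/16$. Lemma 3 gives
$$\mathfrak R\ge\frac{\theta\Delta}{16}\gtrsim\min\Big\{\sqrt{zy},\ \sqrt{Cx\min\{1,K\sqrt y\}}\Big\}.$$

The largest of the three lower bounds is within a universal constant of the rate in Theorem 5. ∎
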